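# Query abandonment in metric spaces: a sharp threshold for ranked bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning diverse rankings usually promise a $1-1/e$ fraction of the optimal click rate $\mathtt{OPT}$. They allow over a third of the users to leave without a click, even when some ranking satisfies nearly everyone. We determine how far this can be improved under *conditional Lipschitz continuity* (Slivkins, Radlinski and Gollapudi, 2013). With $k$ slots and a metric space of dimension $d>1$, abandonment rate $(1-\mathtt{OPT})^\beta$ can be learned at a cost polynomial in $k$ for
$$\beta=(1-o(1))\,\frac{d}{(d-1)\ln k}.$$
Our main result is an unconditional lower bound with the same leading constant. Exceeding it costs $\exp(k^{\Omega(1)})$ users, and any constant $\beta>0$ costs $\exp(\Omega(k^{1-1/d}))$. When $1-\mathtt{OPT}$ is polynomially small, the best ratio for efficient algorithms climbs in steps $1-e^{-1},1-e^{-2},\ldots$, which we locate exactly assuming $\mathrm{NP}\ne\mathrm{RP}$.

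## 1. Introduction

A search engine fails a user when none of its results is worth a click. This event is called *query abandonment*. In the *ranked bandit* problem (Radlinski et al., 2008), an algorithm shows $k$ documents to each arriving user and learns from clicks how to make abandonment rare. The relevance of different documents may be correlated in arbitrary ways, so a good ranking has to be diverse.

Slivkins et al. (2013) equipped this problem with a metric on documents. They assume that nearby documents have similar click probabilities, even given that the user has skipped any fixed set of documents. They use this *conditional L-continuity* to bound the rate of convergence to $(1-\frac1e)\mathtt{OPT}$ independently of the number of documents. They also suggest that their bounds leave much of the assumption's power unused.

The benchmark $(1-\frac1e)\mathtt{OPT}$ says little about abandonment. It never certifies an abandonment rate below $1/e$, however small the optimal rate $A^*=1-\mathtt{OPT}$ may be. Conditional L-continuity, on the other hand, constrains precisely the users who are still unsatisfied, however few they are. We ask how close to $A^*$ it lets an algorithm get.

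**Our contributions.** We measure the quality of a guarantee by an exponent $\beta$: the algorithm should lose users at rate $(A^*)^\beta$, apart from a learning cost that does not depend on the time horizon. Let $\gamma=1-1/d$. We show that there is a sharp threshold at $\beta=1/(\gamma\ln k)$.

First, we prove that a very good ranking must be redundant, in the sense that nearly every user who skips a fixed handful of documents finds several relevant documents in it. As a consequence, a simple algorithm reaches the threshold at polynomial cost.

Second, we prove that no algorithm passes the threshold at polynomial cost, even with unlimited computation and with feedback on every displayed document. This is the main result. The construction hides a good ranking among documents that look independent, while respecting the Lipschitz condition under every conditioning. For constant $\beta$ the cost is $\exp(\Omega(k^{1-1/d}))$. The power $1-1/d$ is exact for collections of $O(k)$ documents with such feedback.

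Third, we consider $A^*\le k^{-a}$ for a constant $a$. Here our algorithm loses an $e^{-\lceil a/\gamma\rceil}+o(1)$ fraction of the users. Away from the jumps, it is NP-hard to do better.

Finally, we show that the conditioning is essential. Under the unconditional version of the assumption, a constant fraction of the users can be lost over any polynomial horizon, even when $\mathtt{OPT}=1$.

**Map of the paper.** Section 2 discusses related work and Section 3 sets up the problem. Redundancy is established in Section 4 and exploited in Section 5. Section 6 presents the lower bounds and discusses their tightness. The longer proofs are in Sections 7–9.

## 2. Related work on bandits and coverage

**Ranked bandits.** The $(1-\frac1e)\mathtt{OPT}$ guarantee is due to Radlinski et al. (2008) and Streeter and Golovin (2008). Feige (1998) showed that this factor is optimal for efficient algorithms. Slivkins et al. (2013) carried the guarantee to metric spaces, and also studied convergence to the greedy ranking. If documents are relevant independently of one another, one can compete with $\mathtt{OPT}$ itself (Kveton et al., 2015; Vial et al., 2022).

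**Submodular bandits.** Later work has improved the additive term at the factor $1-1/e$ (Pasteris et al., 2024; Nikolaou and Terzi, 2026), and has made it independent of the horizon (Quinn and Aggarwal, 2026). These bounds also stop at abandonment rate $1/e$. Tajdini et al. (2024) prove lower bounds against a robust greedy benchmark. They concern general submodular rewards and do not constrain conditionally L-continuous users. We know of no earlier bound on the exponent $\beta$ in this model.

**Techniques.** Our algorithm is a loss-based variant of that of Pasteris et al. (2024), who fill all slots from a single distribution maintained by exponential weights. The convexity behind it was used by Dughmi et al. (2011). What is new here is the comparison with $A^*$.

Hiding an optimal set from small queries goes back to Nemhauser and Wolsey (1978). The effect of limited independence on the probability of a union was studied by Linial and Nisan (1990), Kahn et al. (1996) and Benjamini et al. (2012). Our construction uses the moment-matching viewpoint of these papers, with an additional growth constraint imposed by the metric.

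## 3. Problem formalization: abandonment in metric spaces

**Ranked bandits.** Documents form a metric space $(X,D)$ known to the algorithm. A user is a relevance vector $\pi:X\to\{0,1\}$, drawn independently in each round from an unknown distribution $\mathcal P$. The algorithm displays a list of at most $k$ documents and observes the first relevant one, if there is any. With *full feedback* it observes the relevance of all displayed documents. Our lower bounds allow full feedback.

**Abandonment.** For $S\subset X$, let $Z_S$ be the event that $\pi$ vanishes on $S$. Put
$$A(S)=\Pr[Z_S],\qquad A^*=\inf_{|S|\le k}A(S)=1-\mathtt{OPT}.$$
Let $\mathtt{Loss}(T)$ be the expected number of rounds without a click among the first $T$.

**Document similarity.** Write $\mu(x|Z_S)=\Pr[\pi(x)=1\mid Z_S]$. The following notions are from Slivkins et al. (2013).

**Definition 1.** $\mathcal P$ is *conditionally L-continuous* if $|\mu(x|Z_S)-\mu(y|Z_S)|\le D(x,y)$ for all $x,y\in X$ and all $S$ with $A(S)>0$. It is *L-correlated* if $\Pr[\pi(x)\ne\pi(y)]\le D(x,y)$ for all $x,y\in X$.

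Unless stated otherwise, $\mathcal P$ is conditionally L-continuous. Since $\mu(y|Z_S)=0$ for $y\in S$, we have $\mu(x|Z_S)\le D(x,S)$. This is the "correlation rule" of Slivkins et al. We use it in the form
$$A(S\cup\{x\})\ \ge\ (1-D(x,S))\,A(S).\tag{1}$$

**Metric spaces.** A set is *$r$-separated* if its pairwise distances are at least $r$. An *$r$-net* is an $r$-separated set of maximum size, so every document is within distance $r$ of it. We fix $d>1$ and $\alpha\ge1$, and assume that for all $r\in(0,1]$,
$$r^{-d}/\alpha\ \le\ \text{size of an $r$-net}\ \le\ \alpha\, r^{-d}.\tag{2}$$
Examples are the cube $[0,1]^d$ and the infinite $b$-ary tree with the $\epsilon$-exponential metric, for which $d=\log_{1/\epsilon}b$. The algorithms need only the right-hand inequality, and each lower bound needs the left-hand one at a single scale. Thus the results also apply to finite collections.

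Throughout, $\gamma=1-1/d$ and $k$ is sufficiently large. Asymptotic notation refers to $k\to\infty$ and is uniform in $\mathcal P$ and $T$.

## 4. Strength of the model

Without a metric, an optimal ranking can offer each user exactly one relevant document. Under (1), deleting a few documents from a ranking raises abandonment by only a bounded *factor*. So if abandonment is tiny, few users can depend on a small number of documents.

To make this precise, fix a $\frac12$-net $N$, which has $O(1)$ points. Let
$$M=2\alpha^{1/d}k^\gamma/\gamma,\qquad W_Y=\textstyle\sum_{y\in Y}\pi(y).$$

**Lemma 2.** For every $Y\subset X$ with $|Y|\le k$ and every $u\in(0,1]$,
$$\mathbb E\big[\mathbf 1_{Z_N}\,u^{W_Y}\big]\ \le\ e^{Mu}\,A(N\cup Y).$$

*Proof.* Order $Y$ so that each $y_i$ is the remaining document farthest from $N\cup\{y_1,\ldots,y_{i-1}\}$, and call this distance $r_i$. The $r_i$ are non-increasing and at most $\frac12$. The points $y_1,\ldots,y_i$ are $r_i$-separated, so (2) gives
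$$r_i\le(\alpha/i)^{1/d},\qquad\text{and hence}\qquad \textstyle\sum_i r_i\le M/2.\tag{3}$$

Let $U$ contain each element of $Y$ independently with probability $u$. A user skips $Y\setminus U$ exactly when all her relevant documents in $Y$ lie in $U$. So the left-hand side of the lemma equals $\mathbb E_U\,A(N\cup(Y\setminus U))$.

Now restore the elements of $U$ in increasing order. When $y_i$ is restored, $N$ and $y_1,\ldots,y_{i-1}$ are all present. By (1),
$$A(N\cup(Y\setminus U))\le A(N\cup Y)\prod_{y_i\in U}(1-r_i)^{-1}.$$
The expectation of the product is $\prod_i\big(1+\frac{u r_i}{1-r_i}\big)\le\exp(2u\sum_i r_i)\le e^{Mu}$. ∎

Taking $u=1/M$, we obtain for every integer $\ell\ge1$
$$\mathbb E\big[\mathbf 1_{Z_N}M^{-W_Y}\big]\le e\,A(Y),\qquad \Pr[Z_N,\ W_Y<\ell]\le e\,M^{\ell-1}A(Y).\tag{4}$$

This already improves the worst-case value of the greedy optimum, the stronger benchmark proposed by Slivkins et al.

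**Corollary 3.** Every greedy ranking $S_{\rm gr}$ satisfies, for every integer $\ell\geq1$,
$$A(S_{\rm gr})\le\exp\Big(-\frac{\ell k}{k+\ell|N|}\Big)+eM^{\ell-1}A^*.$$

*Proof.* Fix $Y$ with $|Y|\le k$ and let $\epsilon=eM^{\ell-1}A(Y)$. Let $S$ be a greedy prefix, and let $\Delta$ be the decrease in $A$ at the next step. Then $\Pr[Z_S,\ \pi(x)=1]\le\Delta$ for every $x$. Summing over $Y$ and over $N$, and using (4),
$$k\Delta\ \ge\ \ell\,\Pr[Z_S,\ W_Y\ge\ell]\ \ge\ \ell\,\big(A(S)-|N|\Delta-\epsilon\big).$$
Hence $\Delta\ge\frac{\ell}{k+\ell|N|}(A(S)-\epsilon)$. Iterate over the $k$ steps and take the infimum over $Y$. ∎

## 5. Algorithm: learning from abandoned queries

Let $V$ be a $\frac1k$-net, $m=k-|N|$ and $\eta=1/(k^3|V|)$.

> **Algorithm 1.** Let $q_1$ be uniform on $V$. In round $t$:
>
> 1. Draw $m$ documents independently from $q_t$. Let $s_t(v)$ be the number of times $v$ is drawn.
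> 2. Display $N$ together with the drawn documents.
> 3. Set $g_t(v)=s_t(v)/q_t(v)$ if there is no click, and $g_t\equiv0$ otherwise.
> 4. Set $q_{t+1}(v)\propto q_t(v)\,e^{-\eta g_t(v)}$.

Given the nets, each round takes $\mathrm{poly}(k)$ arithmetic operations.

**Theorem 4.** Let $\beta_k=m/(k\ln M)$, so that $1/\beta_k=\gamma\ln k+O(1)$. For every $T$, Algorithm 1 achieves
$$\mathtt{Loss}(T)\ \le\ (1+o(1))\,T\,(A^*)^{\beta_k}+O(k^{d+3}\log k).$$
Moreover, if $A^*\le k^{-a}$ for a constant $a>0$, then
$$\mathtt{Loss}(T)\ \le\ \big(e^{-\lceil a/\gamma\rceil}+o(1)\big)\,T+O(k^{d+3}\log k).$$

*Proof.* Let $z(q)=\sum_v q(v)(1-\pi(v))$. A round played from $q$ is abandoned with probability $\Phi(q)=\mathbb E[\mathbf 1_{Z_N}z(q)^m]$, which is a convex function of $q$.

First we exhibit a good distribution. Take any set $Y_0$ of at most $k$ documents and round its elements to the nearest points of $V$, obtaining $Y$. By (1),
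$$A(Y_0)\ge A(Y\cup Y_0)\ge(1-\tfrac1k)^kA(Y).$$
As $V$ is finite, some nonempty $Y\subset V$ with $|Y|\le k$ has $A(Y)\le4A^*$. Let $q^*$ be uniform on $Y$. Then $z(q^*)\le1-W_Y/k$, so
$$\Phi(q^*)\le\mathbb E\big[\mathbf 1_{Z_N}e^{-W_Ym/k}\big]=\mathbb E\big[(\mathbf 1_{Z_N}M^{-W_Y})^{\beta_k}\big].$$
By Jensen's inequality and (4), this is at most $(4eA^*)^{\beta_k}=(1+o(1))(A^*)^{\beta_k}$. By the second part of (4), it is also at most $e^{-\ell m/k}+4eM^{\ell-1}A^*$. If $A^*\le k^{-a}$ and $\ell=\lceil a/\gamma\rceil$, this is $e^{-\ell}+o(1)$, because $(\ell-1)\gamma<a$.

It remains to compete with $q^*$. Given the past,
$$\mathbb E[g_t(v)]=m\,\mathbb E\big[\mathbf 1_{Z_N}(1-\pi(v))\,z(q_t)^{m-1}\big]=\partial_v\Phi(q_t).$$
The last draw lies within distance $\frac12$ of $N$, so (1) gives $\mathbb E[\mathbf 1_{Z_N}z(q_t)^{m-1}]\le2\Phi(q_t)$. Since $q_t(v)g_t(v)\le m$, it follows that
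$$\mathbb E\textstyle\sum_v q_t(v)g_t(v)^2\le 2m^2|V|\,\Phi(q_t).$$

For non-negative losses, exponential weights satisfies the standard inequality
$$\sum_t\langle q_t-q^*,g_t\rangle\le\frac{\ln|V|}{\eta}+\frac\eta2\sum_{t,v}q_t(v)g_t(v)^2.$$
Taking expectations and using convexity,
$$\mathtt{Loss}(T)-T\,\Phi(q^*)\le k^3|V|\ln|V|+\tfrac1k\,\mathtt{Loss}(T).$$
The theorem follows since $|V|\le\alpha k^d$. ∎

## 6. Lower bounds and discussion

The exponent $\beta_k$ tends to zero, and one might expect a more sophisticated algorithm to do much better. In fact, even its leading constant is optimal.

**Theorem 5.** For every $\epsilon>0$ there is $c=c(\epsilon,d,\alpha)>0$ with the following property. Let $\beta\in(0,1]$ and $B\ge1$. Suppose that for each $T$ some algorithm, possibly with full feedback, achieves
$$\mathtt{Loss}(T)\le B\,\big(1+T\,(A^*)^\beta\big)$$
on every conditionally L-continuous user distribution. Then
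$$B\ \ge\ c\,\exp\big(c\,k^{\gamma}\,e^{-(1+\epsilon)/\beta}\big).$$

Together with Theorem 4, this gives the following picture, where $\kappa$ is a constant.

| exponent $\beta$ | smallest possible $B$ |
|---|---|
| $\kappa/(\gamma\ln k)$ with $\kappa<1$ | $O(k^{d+3}\log k)$ |
| $\kappa/(\gamma\ln k)$ with $\kappa>1$ | at least $\exp\big(k^{\gamma(1-1/\kappa)-o(1)}\big)$ |
| a positive constant | $\exp(\Omega(k^\gamma))$ |

The theorem rests on the following construction.

**Proposition 6.** For every $\delta\in(0,1)$ there are $\theta\in(0,1)$ and $\lambda_0\ge1$ such that the following holds. Let $\lambda,n$ be integers with $\lambda_0\le\lambda\le k/4$ and $n\ge2ek/\theta$. Suppose $X$ contains $n$ points that are $2r$-separated. Fix an algorithm and a horizon $T$, and consider the inequality
$$\frac{\mathtt{Loss}(T)}{T}\ \ge\ \Big(1-\frac\lambda k\Big)^k-2T\Big(\frac{2ek}{\theta n}\Big)^{\theta\lambda}.\tag{5}$$

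(a) If $R=kr/(2\lambda)\ge3$, then (5) holds for some conditionally L-continuous $\mathcal P$ with $A^*\le R^{-(1-\delta)\lambda}$.

(b) If $r\ge\lambda/k$, then (5) holds for some L-correlated $\mathcal P$ with $A^*=0$.

The idea is as follows. Start with $n$ documents that are independently relevant with probability $\lambda/k$, so that no ranking loses much less than an $e^{-\lambda}$ fraction of the users. On a hidden set of $k$ documents, suppress the users who like fewer than $(1-\delta)\lambda$ of them. The metric permits a suppression factor $R$ for each missing document. Then reweight the typical users slightly, so that any $\lfloor\theta\lambda\rfloor$ documents become independent again. A ranking that meets only a small fraction of the hidden set reveals almost nothing about it. Section 7 gives the full proof.

*Proof of Theorem 5.* Choose $\delta\in(0,\frac12]$ with $(1+\epsilon)(1-\delta)\ge1+2\delta$, and take $\theta,\lambda_0$ from Proposition 6. Set
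$$n=\lceil 2ek\,e^{6/\theta}/\theta\rceil,\qquad r=\tfrac12(\alpha n)^{-1/d},\qquad \lambda=\big\lfloor\tfrac\delta6\,kr\,e^{-(1+\epsilon)/\beta}\big\rfloor.$$
The separated set exists by (2), and $kr=\Theta(k^\gamma)$. If $\lambda<\lambda_0$, then $k^\gamma e^{-(1+\epsilon)/\beta}$ is bounded by a constant, and the claim follows from $B\geq1$ for small $c$.

Otherwise apply part (a) with $T=\lfloor e^{3\lambda}\rfloor$. We have $R\ge3e^{(1+\epsilon)/\beta}$ and $\lambda/k\le\delta/2$. The latter gives $(1-\lambda/k)^k\ge e^{-(1+\delta)\lambda}$, so
$$\mathtt{Loss}(T)/T\ \ge\ e^{-(1+\delta)\lambda}-2e^{-3\lambda}\ \ge\ \tfrac12e^{-(1+\delta)\lambda}.$$
On the other hand, both $(A^*)^\beta$ and $1/T$ are at most $e^{-(1+2\delta)\lambda}$. Therefore $B\ge\frac14e^{\delta\lambda}$, which proves the theorem. ∎

### 6.1 The staircase

The second bound in Theorem 4 improves by a factor $e$ each time $a$ passes a multiple of $\gamma$. For efficient algorithms, every one of these steps is real. Section 8 proves the following.

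**Theorem 7.** Let $X=[0,1]^d$ with the $\ell_\infty$ metric and $d\ge2$. Fix $\epsilon>0$ and $a>0$ such that $a/\gamma$ is not an integer. Suppose an algorithm uses $\mathrm{poly}(k)$ time per round and, for some polynomial $T=T(k)$, achieves
$$\mathtt{Loss}(T)\le\big(e^{-\lceil a/\gamma\rceil}-\epsilon\big)\,T$$
whenever $A^*\le k^{-a}$. Then $\mathrm{NP}=\mathrm{RP}$.

### 6.2 The role of conditioning

By Theorem 4, if $A^*=k^{-\omega(1)}$ then only an $o(1)$ fraction of the first $k^{d+4}$ users is lost. This fails if the similarity assumption is imposed only on the population as a whole.

**Theorem 8.** For every $C$ there is $\epsilon>0$ such that, for all large $k$, every algorithm and every $T\le k^C$, some L-correlated $\mathcal P$ has $\mathtt{OPT}=1$ and $\mathtt{Loss}(T)\ge\epsilon T$.

*Proof.* Use Proposition 6(b) with $\delta=\frac12$ and a constant $\lambda\ge\lambda_0$ such that $(d-1)\theta\lambda>C$. Take $r=\lambda/k$, so that (2) allows $n=\Theta(k^d)$. The right-hand side of (5) is $e^{-\lambda}-o(1)$. ∎

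### 6.3 The cost of reaching the optimum

Even $\beta=1$ is attainable at a cost subexponential in $k$, so the bound in Theorem 5 has the right form. Section 9 proves the following.

**Theorem 9.** There is an algorithm with $\mathtt{Loss}(T)\le2TA^*+B$ for all $T$, where

(a) $B=\exp(O(k^{1-1/(2d)}\log k))$ in general;

(b) $B=\exp(O(k^{1-1/d}\log k))$ if $|X|=O(k)$ and full feedback is available.

The proof of Theorem 5 needs only $n=O(k)$ documents and allows full feedback. In the setting of (b), it is therefore tight for every constant $\beta$, up to the factor $\log k$ in the exponent.

## 7. Proof of Proposition 6 (hiding a good ranking)

### 7.1 From random bits to users

Fix $2r$-separated points $x_1,\ldots,x_n$. The open balls of radius $r$ around them are disjoint. Given a distribution $Q$ on $\{0,1\}^n$, define a user distribution $\mathcal P_Q$ as follows. Draw $\sigma\sim Q$ and independent radii $\xi_i$, uniform on $(0,r)$. Declare $x$ relevant if $\sigma_i=1$ and $D(x,x_i)<\xi_i$ for some $i$. In particular, $\pi(x_i)=\sigma_i$.

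Let $G(u)=\mathbb E\prod_iu_i^{\sigma_i}$ be the generating polynomial of $Q$.

**Lemma 10.** (a) If $\partial_iG\le rG$ on $[0,1]^n$ for all $i$, then $\mathcal P_Q$ is conditionally L-continuous.

(b) If $\mathbb E\,\sigma_i\le r$ for all $i$, then $\mathcal P_Q$ is L-correlated.

*Proof.* (a) Fix $S$ and let $u_i=\min\{1,D(x_i,S)/r\}$, with $u_i=1$ if $S$ is empty. Then $A(S)=G(u)$ and
$$\Pr[Z_S,\ \pi(x)=1]=\sum_i\big(u_i-D(x,x_i)/r\big)_+\,\partial_iG(u).$$
At most one term is nonzero. So if $A(S)>0$,
$$\mu(x|Z_S)=\max_i\ \frac{\partial_iG(u)}{r\,G(u)}\,\big(ru_i-D(x,x_i)\big)_+ .$$
This is a maximum of $1$-Lipschitz functions of $x$.

(b) If $x$ and $y$ lie in different balls $i$ and $i'$, then
$$\Pr[\pi(x)\ne\pi(y)]\le\big(r-D(x,x_i)\big)+\big(r-D(y,x_{i'})\big)\le D(x,y).$$
Otherwise at most one ball $i$ contains either point. A disagreement then requires that $\sigma_i=1$ and that $\xi_i$ fall between $D(x,x_i)$ and $D(y,x_i)$. This has probability at most $D(x,y)$. ∎

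The hypothesis of (a) holds whenever
$$Q(\sigma+e_i)\le r\,Q(\sigma)\quad\text{for all $i$ and all $\sigma$ with }\sigma_i=0,\tag{6}$$
as one sees by comparing the coefficients of $\partial_iG$ and $G$.

### 7.2 Removing the lower tail of a binomial

Let $p=\lambda/k$ and let $b(w)$ be the probability mass function of $\mathrm{Bin}(k,p)$. Choose $\theta\in(0,1)$ with $\theta\ln(16e/\theta)\le\delta^2/4$. Put
$$w_0=\lceil(1-\delta)\lambda\rceil,\qquad j=\lfloor\theta\lambda\rfloor.$$
Choose $\lambda_0\geq 1/\theta$ such that $7\sqrt\lambda\,e^{-\delta^2\lambda/4}\le\frac12$ for all $\lambda\ge\lambda_0$.

**Lemma 11.** Any values $f(0),\ldots,f(w_0-1)\in[0,1]$ can be extended by values $f(w_0),\ldots,f(k)\in[\frac12,\frac32]$ so that
$$\sum_w b(w)f(w)h(w)=\sum_w b(w)h(w)\tag{7}$$
for every polynomial $h$ of degree at most $j$.

*Proof.* Let $L_0,\ldots,L_j$ be the Lagrange basis polynomials for the nodes $\lambda,\lambda+1,\ldots,\lambda+j$. These nodes lie in $[w_0,k/2]$. Define
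$$\nu_i=\sum_{w<w_0}b(w)(1-f(w))L_i(w),\qquad f(\lambda+i)=1+\frac{\nu_i}{b(\lambda+i)},$$
and let $f(w)=1$ for all other $w\ge w_0$. The identity $h=\sum_ih(\lambda+i)L_i$ gives (7). It remains to show that $|\nu_i|\le b(\lambda+i)/2$.

For $0\le w\le\lambda$,
$$|L_i(w)|\le\frac{(2\lambda)^j}{i!\,(j-i)!}\le\Big(\frac{4e\lambda}{j}\Big)^j\le\Big(\frac{4e}{\theta}\Big)^{\theta\lambda}.$$
By the Chernoff bound, $\sum_{w<w_0}b(w)\le e^{-\delta^2\lambda/2}$.

Next, $\lambda$ is a mode of $b$. By Chebyshev's inequality, mass at least $\frac34$ lies on at most $5\sqrt\lambda$ integers, so $b(\lambda)\ge1/(7\sqrt\lambda)$. For $\lambda\le w<2\lambda$,
$$\frac{b(w+1)}{b(w)}=\frac{\lambda}{w+1}\cdot\frac{k-w}{k-\lambda}\ge\frac14.$$
Combining these estimates,
$$\frac{|\nu_i|}{b(\lambda+i)}\le7\sqrt\lambda\,\Big(\frac{16e}{\theta}\Big)^{\theta\lambda}e^{-\delta^2\lambda/2}\le\frac12.\qquad∎$$

### 7.3 The hidden set is hard to find

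Let $Q_0$ be the law of $n$ independent $\mathrm{Bernoulli}(p)$ bits. Fix $f$ as in Lemma 11. For $H\subset[n]$ with $|H|=k$, define
$$Q_H(\sigma)=Q_0(\sigma)\,f\big(\textstyle\sum_{i\in H}\sigma_i\big).$$
By (7) with $h=1$, this is a probability distribution. The bits outside $H$ remain independent of each other and of the bits in $H$.

For $F\subset H$ with $|F|\le j$, applying (7) to $h(w)=\binom{w}{|F|}/\binom{k}{|F|}$ gives
$$Q_H[\sigma\equiv1\text{ on }F]=p^{|F|}.\tag{8}$$
For larger $F$, this probability is at most $\frac32p^{|F|}$.

**Claim 12.** Fix $J\subset[n]$ with $|J|\le k$. Let $\mathrm{TV}_J(H)$ be the total variation distance between the marginals of $Q_H$ and $Q_0$ on $J$. For a uniformly random $H$,
$$\mathbb E_H\,\mathrm{TV}_J(H)\ \le\ \tau:=2\Big(\frac{2ek}{\theta n}\Big)^{\theta\lambda}.$$

*Proof.* Only the coordinates in $I=J\cap H$ matter. Consider either of the two distributions, and write $P_F$ for the probability that $\sigma\equiv1$ on $F$.

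Let $E\subset I$ with $|E|\le j$. By the Bonferroni inequalities, the probability that $E$ is exactly the set of ones in $I$ differs from
$$\sum_{E\subset F\subset I,\ |F|\le j}(-1)^{|F|-|E|}P_F$$
by at most $\sum_{E\subset F\subset I,\ |F|=j+1}P_F$. By (8), the displayed sum is the same for both distributions. The patterns with more than $j$ ones have total probability at most $\sum_{F\subset I,\ |F|=j+1}P_F$.

In these error terms each $F$ is counted $2^{j+1}$ times in total. Hence
$$\mathrm{TV}_J(H)\le\tfrac12\big(1+\tfrac32\big)\binom{|I|}{j+1}(2p)^{j+1}.$$
Finally, $\mathbb E_H\binom{|I|}{j+1}\le\binom{k}{j+1}(k/n)^{j+1}$. So the expectation is at most $\frac54\big(\frac{2e\lambda k}{(j+1)n}\big)^{j+1}$. This is at most $\tau$, because $j+1\ge\theta\lambda$ and $2ek\le\theta n$. ∎

**Claim 13.** For every algorithm and horizon, (5) holds under $\mathcal P_{Q_H}$ for some $H$.

*Proof.* The list displayed in round $t$ meets a set $J_t$ of at most $k$ balls. The full feedback is a function of the radii and of the bits in $J_t$.

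Run the algorithm under $Q_0$ and under $Q_H$, with the same internal randomness and the same radii. While the histories agree, couple the bits in $J_t$ optimally. The probability that the runs separate within $T$ rounds is at most $\sum_{t\le T}\mathbb E\,\mathrm{TV}_{J_t}(H)$, where $J_t$ is taken from the run under $Q_0$. The law of that run does not depend on $H$. So by Claim 12, this probability is at most $T\tau$ for some $H$.

Under $Q_0$, each round is abandoned with probability at least $(1-p)^k$. Under this $Q_H$, each round is therefore abandoned with probability at least $(1-p)^k-T\tau$. ∎

### 7.4 Choosing the lower tail

The ranking $\{x_i:i\in H\}$ shows that $A^*\le b(0)f(0)\le e^{-\lambda}f(0)$.

For part (a), prescribe $f(w)=\frac32R^{\,w-w_0}$ for $w<w_0$. Since $R\ge3$, these values lie in $[0,1]$, and the extension satisfies $f(w+1)\le Rf(w)$ for all $w$. Switching one bit from $0$ to $1$ therefore multiplies $Q_H$ by at most
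$$\frac{p}{1-p}\,R\le2pR=r.$$
This is (6), so $\mathcal P_{Q_H}$ is conditionally L-continuous. Moreover, $A^*\le\frac32e^{-\lambda}R^{-w_0}\le R^{-(1-\delta)\lambda}$.

For part (b), prescribe $f(w)=0$ for $w<w_0$, so that $A^*=0$. By (8), every bit has mean $p\le r$, and Lemma 10(b) applies.

In both cases Claim 13 completes the proof. ∎

## 8. Proof of Theorem 7 (the staircase)

We use the following result of Feige, Lovász and Tetali (2004), which builds on Feige (1998). For any constants $C,\zeta>0$, given a system of $n_0$ sets and an integer $k_0$, it is NP-hard to distinguish between these cases:

- **Yes:** some $k_0$ sets cover the ground set.
- **No:** for every $s\le Ck_0$, any $s$ sets leave at least a $(1-1/k_0)^s-\zeta$ fraction uncovered.

Let $\ell=\lceil a/\gamma\rceil$, $\zeta=\epsilon/(4\ell)$ and $C=\ln(1/\zeta)$. Instances with bounded $k_0$ can be solved by enumeration, so assume $k_0$ is large. Then in the No case, for *every* $s\ge0$, any $s$ sets leave at least an $e^{-s/k_0}-2\zeta$ fraction uncovered.

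**Construction.** Take $\ell$ blocks, each consisting of $K$ copies of the set system. Introduce one bit for each set in each copy, so that $n=\ell Kn_0$, and let $k=\ell Kk_0$. Place the points $x_i$ on a grid of spacing $2r=1/\lceil n^{1/d}\rceil$. Let
$$\rho=\frac1{Kr}=O\big(K^{-\gamma}n_0^{1/d}\big).$$
Since $\ell\gamma>a$, we can choose $K$ polynomial in the input size so that $\rho^\ell\le k^{-a}$.

Under $Q$ the blocks are independent. With probability $\rho$, all bits of a block are zero. Otherwise we choose one of its copies and one ground element uniformly at random. We then switch on the bits of those sets in that copy which contain the element.

The polynomial $G$ is a product over the blocks. On $[0,1]^n$ each factor is at least $\rho$, and each partial derivative of a factor is at most $1/K=r\rho$. By Lemma 10(a), $\mathcal P_Q$ is conditionally L-continuous.

**Analysis.** In the Yes case, using the cover in every copy gives $A^*\le\rho^\ell\le k^{-a}$.

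For a list $S$, let $\underline A(S)$ be the probability that the bits of all balls met by $S$ are zero. Then $\underline A(S)\le A(S)$, and $\underline A(S)$ is computable in polynomial time.

In the No case, suppose $S$ meets $s_g$ balls of block $g$, so that $\sum_gs_g\le k$. Averaging over the copies in each block and using convexity of the exponential,
$$\underline A(S)\ \ge\ \prod_{g=1}^\ell\big(e^{-s_g/(Kk_0)}-2\zeta\big)_+\ \ge\ e^{-\ell}-2\ell\zeta\ =\ e^{-\ell}-\epsilon/2.$$

Simulate the algorithm for $T$ rounds, and accept if some displayed list has $\underline A(S)<e^{-\ell}-\epsilon/2$. In the No case we never accept. In the Yes case, the average of $\underline A$ over the rounds has expectation at most $e^{-\ell}-\epsilon$. By Markov's inequality we accept with probability at least $\epsilon/2$. The simulation takes polynomial time with negligible sampling error, so $\mathrm{NP}=\mathrm{RP}$. ∎

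## 9. Proof of Theorem 9 (reaching the optimum)

We always display $N$ first, so only users who skip $N$ can be lost. Assume $A(N)>0$, since otherwise no user is lost. Let $A'(S)=A(N\cup S)/A(N)$. Lemma 2 with $u=1$ gives $A'(S)\ge e^{-M}$ for $|S|\le k$.

Let $V'$ be a $k^{-2}$-net and $m=k-|N|$. Rounding a ranking to $V'$ raises $A$ by a factor $1+o(1)$. So does adding $N$ and keeping only the first $m$ documents in the order of Lemma 2, by (1) and (3). If $|V'|\le m$, we may thus display $N\cup V'$ throughout. Otherwise
$$A(N)\min_{S\subset V',\,|S|=m}A'(S)\ \le\ (1+o(1))\,A^*.\tag{9}$$

Put $\epsilon=e^{-M}/20$. Suppose an exploration phase estimates some function $\tilde A$ with $0.9A'\le\tilde A\le A'$. Suppose that, with probability at least $1-\epsilon$, the error is at most $2\epsilon$ on all sets in (9). We then commit to the set $\hat S$ with the smallest estimate, and
$$\mathbb E\,A'(\hat S)\le\tfrac{10}9(\min A'+4\epsilon)+\epsilon\le1.4\min A'.$$
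By (9), at most $2TA^*$ users are lost after exploration, in expectation. It remains to bound the number of users who skip $N$ during exploration.

**Part (a).** We use approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996), with $\tilde A=A'$. By Buhrman et al. (1999), there is a polynomial $h$ of degree $j=O(\sqrt{m\log(1/\epsilon)})=O(\sqrt{kM})$ such that $|h(w)-\mathbf 1\{w=m\}|\le\epsilon$ for $w=0,\ldots,m$. We may take $j\le m$.

Write $h(w)=\sum_{i\le j}a_i\binom wi$. The $a_i$ are finite differences of $h$ at zero, so $|a_i|\le2^{i+1}$. Substituting the number of irrelevant documents in $S$ and taking expectations given $Z_N$,
$$\Big|A'(S)-\sum_{U\subset S,\ |U|\le j}a_{|U|}A'(U)\Big|\le\epsilon.$$
So it suffices to estimate $A'(U)$ within $\epsilon\,2^{-j-1}(k+1)^{-j}$ for each $U\subset V'$ with $|U|\le j$. We do so by displaying $N$ followed by $U$. By Hoeffding's inequality, $\exp(O(\sqrt{kM}\log k))$ users who skip $N$ suffice in total.

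**Part (b).** Order $X\setminus N$ as in Lemma 2. Let the *parent* of a document be its nearest point among $N$ and the earlier documents. As in (3), the distances to the parents sum to $O(k^\gamma)$.

By (1), $\Pr[\pi(x)\ne\pi(y)\mid Z_{N\cup S}]\le2D(x,y)$ for every $S$; this is the equivalence lemma of Slivkins et al. By Markov's inequality, at least 90% of the users who skip $N\cup S$ have $O(k^\gamma)$ disagreements between a document and its parent.

The relevance vectors that vanish on $N$ and have this few disagreements form a family $\mathcal L$ of size $\exp(O(k^\gamma\log k))$. This family does not depend on $S$. Let $\tilde A(S)$ be the total probability, given $Z_N$, of the members of $\mathcal L$ that vanish on $S$. It suffices to estimate the probability of each member within $\epsilon/|\mathcal L|$.

We use the population recovery theorem of Moitra and Saks (2013). Suppose each coordinate of a sample from a distribution on $\{0,1\}^n$ is revealed independently with a fixed positive probability. Then $\mathrm{poly}(n/\epsilon')\log(1/\epsilon'')$ samples determine the probabilities of all strings within $\epsilon'$, except with probability $\epsilon''$.

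To produce such samples, display each document outside $N$ independently with a constant probability that is at most $m/(2|X|)$. Then $\exp(O(k^\gamma\log k))$ users who skip $N$ suffice, with failure probability $\epsilon/2$. A random list exceeds the available slots with probability $e^{-\Omega(k)}$, in which case we truncate it. The chance that this affects any of the samples is less than $\epsilon/2$. ∎

## 10. Further directions

We have located the threshold, but have not determined the cost beyond it in general. For constant $\beta$ and large collections, $\ln B$ lies between $\Omega(k^{1-1/d})$ and $O(k^{1-1/(2d)}\log k)$. It would also be interesting to know whether the individual steps in Theorem 7 persist for algorithms with unlimited computation and polynomially many users. Finally, our results are asymptotic in the number of slots. The best constants for short rankings, and the borderline dimension $d=1$, remain to be studied.
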